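# No Catalyst Removes the Trap: a Barrier for All Pruning Regularizers in All Extensions of Parameter Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularization-based structured pruning looks for a small network by local descent on a penalized loss. Catalyst pruning adds auxiliary variables so that every critical point of the regularizer is a global minimum. We ask how much any such extension can achieve if the landscape must remain free of bad local minima once the loss is added.

We study a linear layer with Gaussian inputs and bounded weights, at any non-critical ratio of samples to weights and with an arbitrarily small loss tolerance. For every data-independent regularizer on every extension of the parameter space, the objective has a local minimum of constant radius whose error is, up to an arbitrarily small constant, at least that of Bayes approximate message passing. No convexity, symmetry, separability or smoothness is assumed. The same barrier confines noisy dynamics for exponential time. When the needed filters are rare and of equal norm, it follows that no regularizer is free of bad minima with fewer samples than Group Lasso needs, including the leading constant.

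## 1 Introduction

Structured pruning deletes whole filters while trying to preserve the outputs of a network. The standard tool is Group Lasso [2, 3]. It is convex, but it shrinks useful filters along with useless ones, and many non-convex replacements have been proposed.

Jung and Lee [1] propose to change the space as well as the penalty. They describe the prunable weights as the projection of $\{DW=0,\ D\neq0\}$, where $D$ is an auxiliary diagonal "catalyst". They observe that all critical points of $\|DW\|_{2,1}$ are global minima. Their analysis concerns the regularizer alone. The natural goal is a regularizer, with as many catalysts as needed, for which every local minimum of the *whole objective* is a good pruned network.

We show that this goal meets a barrier that does not depend on the regularizer. It lies at the error $e_*$ of Bayes approximate message passing (AMP).

- **A trap for every regularizer.** Whatever auxiliary variables are added, there is a wide local minimum with error at least $e_*-\eta$, for any fixed $\eta>0$ (Theorem 3.5).
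- **A bottleneck at every temperature.** Every Gibbs measure, including the Bayes posterior, has a metastable state with such an error and an exponential lifetime (Theorem 3.6).
- **Optimality of Group Lasso.** Suppose that the $k$ needed filters have equal norm and form a small fraction $p$ of the layer. A landscape without bad minima then requires $(2-o(1))k\log(1/p)$ samples, and Group Lasso attains this (Corollary 4.1).

## 2 Related Works

### 2.1 Regularizers and their landscapes

Polarization [4] and Catalyst [1] are non-convex regularizers designed to separate pruned from preserved filters. Levin, Kileel and Boumal [5] study which parametrizations preserve local minima. Zhang, Wainwright and Jordan [6] construct a design on which coordinate-separable penalties have bad local minima.

For Gaussian designs, Gamarnik and Zadik [7] and Chen, Sheehan and Zadik [8] prove overlap gaps and bottlenecks for least squares over sparse vectors of fixed cardinality. Those results concern one constraint set at sublinear sparsity, and they locate the threshold up to a constant factor.

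### 2.2 Message passing as a barrier

The closest result is due to Celentano and Montanari [10]. They show that symmetric *convex* penalties, under a width condition, cannot beat Bayes-AMP [9] and are often strictly worse. Tan, Yang and Rush [11] extend the convex barrier to rotationally invariant designs. Without convexity, the natural statement concerns local minima, and that is what we prove.

AMP is also optimal among first-order methods with boundedly many iterations [12, 13]. In the spiked Wigner model it is optimal among polynomials of sublinear degree, under a stability assumption like ours [14]. Metastability at the AMP fixed point is predicted in physics [15]. Rigorous landscape results exist for particular objectives, such as the TAP free energy [16] and Gibbs measures of certain Gaussian additive models [17].

Our proof uses Bolthausen's conditioning [18], in an orthogonalized form as in [13]. The idea of probing a landscape conditionally on AMP iterates is from Celentano [19]. We also use Hargé's inequality [20], the second moment of the spiked Wishart model [21], and the standard passage from free energy wells to hitting times [22]. The new step compares two optimization problems over an arbitrary set without evaluating either.

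## 3 Theoretical Aspects

Section 3.1 formulates the problem, and Section 3.2 states the main theorem. Sections 3.3 and 3.4 derive its consequences for local minima and for noisy dynamics.

### 3.1 Problem Formulation: Pruning One Layer

We write $|\cdot|$ for the Euclidean norm. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$.

**Definition 3.1.** Fix a filter size $d$, a noise level $\sigma\ge0$, and a law $P$ on $\mathbb R^d$ that has bounded support and is not a point mass.

1. The reference weight $x\in\mathbb R^N$ consists of $N/d$ independent filters $x_j$ with $\sqrt N x_j\sim P$. An atom of $P$ at zero gives prunable filters.
2. We observe $X\in\mathbb R^{n\times N}$ and $y=Xx+\sigma\varepsilon$, where $n/N\to\delta\in(0,\infty)$. The entries of $X$ and $\varepsilon$ are independent $\mathcal N(0,1/n)$.
3. A weight $w$ has *damage* $\ell(w)=|Xw-y|$ and *error* $|w-x|^2$. The error is the excess loss on fresh inputs.

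**Definition 3.2.** Fix $B>0$ and let $\mathbb B=\{w:|w|\le B\}$. A *regularizer* consists of a nonempty compact metric space $\Theta$, a continuous map $w:\Theta\to\mathbb B$, and a lower semicontinuous $R:\Theta\to\mathbb R$. These may depend on $N,n,P,\sigma$, but not on $x,X,\varepsilon$. For a tolerance $\tau>0$ and a strength $\gamma\ge0$, the objective is
$$\mathcal L_\gamma(\theta)=\max\{\ell(w(\theta)),\tau\}^2+\gamma R(\theta).$$

The space $\Theta$ holds the weights and all auxiliary variables. Its dimension is unrestricted.

**Definition 3.3.** For independent $U\sim P$ and $Z\sim\mathcal N(0,I_d)$, let
$$\operatorname{mmse}(s)=\tfrac1d\,\mathbb E\big|U-\mathbb E[U\mid\sqrt sU+Z]\big|^2 .$$
Let $s_*$ be the smallest solution of $s(\sigma^2+\operatorname{mmse}(s))=\delta$, and put
$$e_*=\operatorname{mmse}(s_*),\qquad L=\sigma^2+e_*,\qquad \kappa^2=-\delta\operatorname{mmse}'(s_*)/L^2 .$$

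The number $e_*$ is the limiting error of Bayes-AMP. If there is no solution, that error is zero and there is nothing to prove.

**We assume throughout that $s_*$ exists and $\kappa<1$.** The left side of the equation has derivative $L(1-\kappa^2)\ge0$ at $s_*$. So the assumption $\kappa<1$ excludes only critical values of $\delta$, which form a null set by Sard's theorem.

### 3.2 A wall common to all regularizers

**Theorem 3.4.** *For every sufficiently small $q_0>0$ there are a constant $c>0$ and a random vector $u\in\mathbb R^N$, on an enlarged probability space, with the following properties. In probability,*
$$|u|^2\to e_*,\qquad\langle x-u,u\rangle\to0,\qquad\langle w,u\rangle\to0\ \text{ for every deterministic sequence } w\in\mathbb B .$$

*Define the wall $\mathcal W=\{w:q_0/2\le\langle w,u\rangle\le q_0\}$. Fix $\eta,\tau>0$. For each $N$, let $(K_r)_{r\in\mathbb R}$ be any deterministic increasing family of subsets of $\mathbb B$. Then w.h.p., for all $r$ and all $w\in K_r\cap\mathcal W$:*

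1. *$K_r$ contains at least $e^{cN}$ points $w'$, pairwise at distance at least $c$, with $|\langle w',u\rangle|\le\eta$ and $\ell(w')\le\ell(w)+\eta$.*
2. *$K_r$ contains a point $w'$ with $|\langle w',u\rangle|\le\eta$ and $\ell(w')\le\max\{\ell(w),\tau\}-c_\tau$. The constant $c_\tau>0$ does not depend on $\eta$ or on the family.*

*Outline.* We run message passing on a slightly perturbed copy of the data, and $u$ is the part of $x$ that it fails to learn. An overlap $q$ with $u$ reduces the effective noise by an amount quadratic in $q$. However, a set that can align with $u$ can also align with Gaussian directions. When $\kappa<1$, this second use of the same freedom is strictly more profitable, and the surplus yields the points $w'$. The full proof is in Appendices A–E.

Expanding $w-x=(w-(x-u))-u$ gives, uniformly in $w$,
$$|w-x|^2\ge e_*-2\langle w,u\rangle-o(1).\tag{1}$$
Thus every weight substantially better than AMP lies beyond the wall. Put $\rho=q_0/(4\sqrt{e_*})$. W.h.p. a step of length at most $\rho$ changes $\langle w,u\rangle$ by at most $q_0/2$, so it cannot jump over the wall.

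### 3.3 Traps of the regularized loss

**Theorem 3.5.** *For every $\eta>0$ there is $\rho>0$ with the following property. For every $\tau>0$ and every sequence of regularizers, w.h.p., for all $\gamma\ge0$ there is $\hat\theta\in\Theta$ such that*
$$|w(\hat\theta)-x|^2\ge e_*-\eta,\qquad \mathcal L_\gamma(\theta)\ge\mathcal L_\gamma(\hat\theta)\ \text{ whenever }\ |w(\theta)-w(\hat\theta)|\le\rho .$$

*Proof.* Take $q_0\le\eta/2$. Apply Theorem 3.4 to $K_r=\{w(\theta):R(\theta)\le r\}$, with its parameter $\eta$ set to $q_0/4$.

The set $\{\theta:\langle w(\theta),u\rangle\le q_0\}$ is compact. It is nonempty w.h.p., since it contains any prescribed $\theta_0$ w.h.p. Let $\hat\theta$ minimize $\mathcal L_\gamma$ on it. If $w(\hat\theta)\in\mathcal W$, part 2 gives another minimizer with overlap at most $q_0/4$. So we may assume $\langle w(\hat\theta),u\rangle<q_0/2$. Both claims now follow from (1) and the choice of $\rho$. ∎

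The auxiliary variables may move arbitrarily far without escaping this trap. Also, $\rho$ does not depend on $\tau$. For the plain objective $\ell^2+\gamma R$, the same point is therefore optimal within radius $\rho$ up to $\tau^2$. It is an exact local minimum of that objective if its damage exceeds $\tau$.

### 3.4 Behavior of noisy dynamics

For a deterministic probability measure $\mu$ on $\Theta$, let
$$\pi(d\theta)\propto e^{-\beta N\ell(w(\theta))^2}\mu(d\theta).$$
The regularizer is absorbed into $\mu$. For $\sigma>0$ this includes the posterior under any prior on $\mathbb B$, correct or not.

**Theorem 3.6.** *For every $\eta>0$ there are $\rho,c'>0$ with the following property. For every sequence of measures $\mu$ and bounded $\beta\ge0$, w.h.p. there is a set $\Theta_-$ with $\pi(\Theta_-)>0$ such that:*

1. *Every average of weights $w(\theta)$ with $\theta\in\Theta_-$ has error at least $e_*-\eta$.*
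2. *Let a Markov chain preserve $\pi$ and move $w$ by at most $\rho$ per step. Started from $\pi(\cdot\mid\Theta_-)$, it leaves $\Theta_-$ within $e^{c'N}$ steps with probability at most $e^{-c'N}$.*

*Proof.* Take $q_0\le\eta/2$ and $\Theta_-=\{\langle w(\theta),u\rangle<q_0/2\}$. Then $\mathbb E\mu(\Theta_-)\to1$, and (1) gives part 1.

Sample $\theta_1,\theta_2,\ldots$ independently from $\mu$, and let $K_r=\{w(\theta_i):i\le r\}$. Theorem 3.4 holds for every sequence of families, so its failure probability is uniformly small. It therefore applies to this independent random family.

Fix a small $\zeta<q_0/2$. For each positive multiple $f$ of $\zeta$, put
$$p_1=\mu(w\in\mathcal W,\ \ell\le f),\qquad p_0=\mu(|\langle w,u\rangle|\le\zeta,\ \ell\le f+\zeta).$$
Given the data and $u$, the expected number of samples in the second set before the first sample in the first set is $p_0/p_1$. If $p_1>2e^{-cN}p_0$, Markov's inequality shows that part 1 of Theorem 3.4 fails with conditional probability at least $1/2$. Hence $p_1\le2e^{-cN}p_0$ w.h.p.

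W.h.p. $\ell$ is bounded by a constant on $\mathbb B$, so only boundedly many $f$ occur. Summing over them gives
$$\pi(w\in\mathcal W)\le\sum_f2e^{-cN+4\beta f\zeta N}\,\pi(\Theta_-)\le e^{-cN/2}\pi(\Theta_-)$$
for small $\zeta$. To leave $\Theta_-$, the chain must land in the wall. By stationarity this has probability at most $e^{-cN/2}$ at each step. Take $c'=c/4$. ∎

## 4 Application to Lossless Pruning

### 4.1 Catalyst pruning

Consider the block of [1] with a linear activation, no biases, a scalar output, and one filter $F_j$ per input patch. Its effective weight is
$$w_j=A_j(1+D_{jj}-\overline D_{jj})F_j ,$$
and its regularizer is $\sum_j|D_{jj}|\,|F_j|$ plus weight decay. On any compact parameter set with $|w|\le B$, this is an instance of Definition 3.2. So are gates, masks, polarization and linear reparametrizations of any depth.

### 4.2 Comparison with Group Lasso

Let $\sigma=0$. Let $P$ put mass $1-p$ at zero and mass $p$ on the unit sphere, so that about $k=pN/d$ filters are needed. Write $n\sim ak\log(1/p)$.

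**Corollary 4.1.** *Fix $a\neq2$, $\eta>0$ and $B\ge1$, and let $p$ be sufficiently small.*

1. *If $a<2$ and $\delta$ is non-critical, then for every regularizer and every $\tau>0$, w.h.p. each $\mathcal L_\gamma$ has a local minimum with error at least $(1-\eta)|x|^2$.*
2. *If $a>2$, take $\Theta=\mathbb B$ and $R=N^{-1/2}\sum_j|w_j|$. Then w.h.p. every local minimum has error $O(\tau^2+\gamma)$.*

*Proof.* (1) Let $s=a'\log(1/p)$ with $a<a'<2$. Given $U\ne0$, the posterior odds of $U\neq0$ are at most $\frac p{1-p}e^{s/2+\sqrt s|Z|}$, which tends to zero as $p\to0$. So $\operatorname{mmse}(s)=(1-o_p(1))p/d$, where $o_p(1)\to0$ as $p\to0$. Hence $s\operatorname{mmse}(s)>\delta$, so $s_*<s$ and $e_*\ge(1-o_p(1))p/d$. Since $|x|^2\to p/d$, Theorem 3.5 gives the claim.

(2) By convexity, a local minimum $w$ is global. Comparing it with $x$ gives $R(w)\le R(x)$ and $\ell(w)^2\le\tau^2+\gamma$.

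Let $\omega^2$ be the expected squared distance from a standard Gaussian vector to the normal cone of $R$ at $x$. Gordon's bound [23, Section 3] states that w.h.p. $|Xv|\ge(1-\omega/\sqrt n-o(1))|v|$ for all descent directions $v$. Scaling the subdifferential of $\sum_j|w_j|$ by $b=\sqrt d+\sqrt{2\log(1/p)}$ gives
$$\omega^2\le(1+o(1))k(d+b^2)+\tfrac Nd\,\mathbb E(|Z|-b)_+^2\le(1+o(1))k(b^2+d+2).$$
For small $p$ this is at most a fixed fraction of $n$ less than one. Apply the bound to $v=w-x$. ∎

About $dk$ samples already identify $x$ as the unique smallest lossless network. Yet below $2k\log(1/p)$ samples, every regularizer has a trap that is hardly better than deleting the whole layer.

## 5 Discussion

If the global minima of a regularizer beat $e_*$, then it has a spurious local minimum. Auxiliary variables cannot change this.

The results have the following limits.

- We prove that a trap exists, not that every initialization falls into it. A method with a special initialization, such as Catalyst pruning, is not ruled out. Its success beyond $e_*$ could not be explained by a benign landscape.
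- The trap may lie on the boundary $|w|=B$. This restriction is harmless when the objective itself confines the weights, as it does with a fixed quadratic penalty on $w$.
- We do not treat nonlinear activations, non-Gaussian inputs, data-dependent regularizers or critical $\delta$.
- Corollary 4.1 shows sharpness in the sparse limit. We do not construct, for every $P$, a regularizer whose local minima all attain $e_*$.

## 6 Conclusion

For a linear layer with Gaussian inputs, one wall, defined without reference to the regularizer, obstructs every extension of the parameter space. It produces a wide local minimum and an exponential bottleneck at the error of message passing. For rare filters of equal norm, Group Lasso already attains the best possible sample threshold for a landscape without bad minima.

## A Construction of the wall

In the appendices, a *Gaussian matrix* has independent $\mathcal N(0,1/n)$ entries unless stated otherwise. All such matrices below have bounded operator norm w.h.p. The constant $C$ depends only on the model and $B$. Terms $o(1)$ tend to zero in probability, uniformly over $w\in\mathbb B$.

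*Gaussian concentration* is the following fact. A $b$-Lipschitz function of a standard Gaussian vector exceeds its median by $t$ with probability at most $e^{-t^2/2b^2}$, and likewise below.

Define $\epsilon\in(0,1/2)$ by $q_0=\epsilon^{3/4}$, and put
$$\lambda(q)^2=\frac{\epsilon(L-q)^2-q^2}{L},\qquad\lambda_0=\lambda(0)=\sqrt{\epsilon L}.$$
For small $\epsilon$ and $0\le q\le q_0$,
$$\lambda(q)=\lambda_0-\frac{q^2}{2L\lambda_0}+O(\epsilon^{5/4}).\tag{A1}$$

Let $\tilde X=[X,\varepsilon]$ and $\tilde x=(x,\sigma)$, and identify $w$ with $(w,0)$. Then $\ell(w)=|\tilde X(w-\tilde x)|$. Write
$$\tilde X=\sqrt{1-\epsilon}\,X'+\sqrt\epsilon\,X''$$
with independent Gaussian matrices $X',X''$.

**Lemma A.1.** *There is a $\sigma$-field $\mathcal K$ such that $u=x-\mathbb E[x\mid\mathcal K]$ has the following properties.*

1. *The triple $(x,X',u)$ is independent of $X''$. Given $\mathcal K$, the blocks $u_j$ are independent, centered and bounded by $C/\sqrt N$. The conditional covariance $V/N$ of $u$ satisfies $\operatorname{tr}V/N\to e_*$ and $\delta\operatorname{tr}V^2/N\to\kappa^2L^2$.*
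2. *There are a $\mathcal K$-measurable affine contraction $w\mapsto\bar w\in\mathbb R^N$ and a $\mathcal K$-measurable continuous function $\phi$, with $|\bar w|\le C$ and $\langle\bar w,u\rangle=\langle w,u\rangle+o(1)$, such that the following holds. For each $q\in[0,q_0]$ there is a Gaussian matrix $[\Gamma,g]$ with $n-o(n)$ rows, independent of $(x,\mathcal K)$, for which*
$$|\ell(w)-\ell_{\lambda(q)}(w)|\le C|\langle\bar w,u\rangle-q|+o(1),\qquad \ell_\lambda(w)^2:=\phi(w)^2+|\Gamma\bar w+\lambda g|^2 .$$
*The $o(1)$ term does not depend on $q$.*

*Proof.* Put $E_1=\sigma^2+\mathbb E|U|^2/d$ and $E_{t+1}=\sigma^2+\operatorname{mmse}(\delta/E_t)$. Since mmse is continuous and strictly decreasing, $E_t$ decreases strictly to $L$. Let $\chi_t=(1/E_t-1/E_{t-1})^{1/2}$, where $1/E_0=0$.

*Exploring $X'$.* Reveal $x$ and set $m^0=0$. At step $t=1,\dots,T$, put $a_t=\tilde x-m^{t-1}$. Obtain the unit vector $v_t$ from $a_t$ by Gram–Schmidt against $v_1,\dots,v_{t-1}$. Obtain the unit vector $z_t$ from $X'v_t$ by Gram–Schmidt against $z_1,\dots,z_{t-1}$. Reveal $X'v_t$ and $X'^\top z_t$.

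By induction, the block of $X'$ orthogonal to the earlier $v$'s and $z$'s is a fresh Gaussian matrix. Also $z_t\perp X'v_s$ for $s<t$. Hence
$$X'^\top z_t=v_t+\xi_t+o(1),$$
where $\xi_t\sim\mathcal N(0,I/n)$ is independent of the past. Its components along $v_1,\dots,v_t$ are supplied by auxiliary Gaussians.

Let $Y_t$ be the first $N$ coordinates of $\chi_t\tilde x+\xi_t$, and let $m^t=\mathbb E[x\mid Y_1,\dots,Y_t]$. These observations form a Gaussian channel with signal-to-noise ratio $(n/N)/E_t$. The law of large numbers therefore gives $\langle a_s,a_t\rangle\to E_{\max(s,t)}$. It follows that
$$v_t=\chi_t^{-1}\big(a_t/E_t-a_{t-1}/E_{t-1}\big)+o(1).$$
Up to $o(1)$, this is $\chi_t\tilde x$ plus a fixed combination of $m^{t-1}$ and $m^{t-2}$. So the first $N$ coordinates of $X'^\top z_t$ are a function of $Y_1,\dots,Y_t$, up to $o(1)$. Moreover $\langle X'^\top z_t,\tilde x\rangle\to\sqrt{E_1}\,1_{t=1}$.

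*The explored rows.* The vectors $X''^\top z_t$ are Gaussian and independent of the exploration, so their inner products with $\tilde x$ are $o(1)$. Let $\mathcal K$ be generated by these vectors and $Y_1,\dots,Y_T$. Then $u=x-m^T$. The projection of $\tilde X(w-\tilde x)$ onto the span of the $z_t$ has norm $\phi(w)+o(1)$, for a continuous $\mathcal K$-measurable $\phi$.

*The other rows.* Let $\Pi$ project onto the span of $a_1,\dots,a_T$. Given everything revealed, the remaining $n-T$ rows of $\tilde X$ are independent centered Gaussians with covariance $(I-(1-\epsilon)\Pi)/n$. So they equal $G(I-(1-\sqrt\epsilon)\Pi)$, where $G$ is an independent Gaussian matrix.

Let $\Pi_0$ project onto the span of $m^1,\dots,m^{T-1}$, and let $\hat a$ be the unit vector along $a_{T+1}=(u,\sigma)$. Both $a_T$ and $a_{T+1}$ are asymptotically orthogonal to that span, and $|a_T-a_{T+1}|^2\to E_T-E_{T+1}$. Now let $T\to\infty$ sufficiently slowly with $N$. Then
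$$\|\Pi-\Pi_0-\hat a\hat a^\top\|=o(1),\qquad|\Pi_0\hat a|=o(1).$$
Part 1 follows from the law of large numbers and the identity [24]
$$\operatorname{mmse}'(s)=-\tfrac1d\,\mathbb E\operatorname{tr}\operatorname{Cov}(U\mid\sqrt sU+Z)^2 .$$

Put $\bar w=(I-(1-\sqrt\epsilon)\Pi_0)(w-m^T)$. The residual in the remaining rows is
$$G\Big[(I-\hat a\hat a^\top)\bar w+\sqrt{\epsilon/L}\,\big(\langle\bar w,u\rangle-L\big)\hat a\Big]+o(1).$$
Append an independent Gaussian column to $G$, corresponding to a new axis $\hat e$. By the definition of $\lambda$, a rotation $O$ of the plane spanned by $\hat a,\hat e$ takes $qL^{-1/2}\hat a+\lambda(q)\hat e$ to $\sqrt{\epsilon/L}\,(q-L)\hat a$. The matrix $GO$ is again Gaussian and independent of $(x,\mathcal K)$. Let $\Gamma$ be its first $N$ columns and $g$ its last column. This proves part 2. ∎

Part 1 also gives the three limits stated in Theorem 3.4.

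## B Comparison with a problem that has no signal

In this appendix, $V$, $\phi$, the map $w\mapsto\bar w$ and a set $K\subseteq\mathbb B$ are deterministic sequences. The vector $u$ has the properties in Lemma A.1(1) and is independent of $[\Gamma,g]$. Suprema over $K$ may be taken over a countable dense subset.

Call a finite list of conditions on $w$ *attainable* if, for every $\eta>0$,
$$\liminf_N\ \mathbb P(\text{some }w\in K\text{ meets every condition to within }\eta)>0 .$$
We pass to subsequences freely. If it is attainable that a finite vector of statistics lies in a compact set, then some single value in that set is attainable along a subsequence. This follows by covering the set with finer and finer balls and diagonalizing.

**Proposition B.1.** *Let $\epsilon$ be small in terms of the model and $B$, and let $q\in[q_0/2,q_0]$. Suppose that*
$$\ell_{\lambda(q)}(w)\le f,\qquad\langle\bar w,u\rangle=q$$
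*is attainable. Then, along a subsequence, so is*
$$\ell_{\lambda_0}(w)\le f,\qquad\langle\bar w,h\rangle\ge\epsilon^3,$$
*where $h$ is an independent centered Gaussian vector with covariance at most $CI/N$.*

*Proof.*

**Step 0: constants.** Let $M=\kappa^2L^2/(\delta e_*)$. For $0<\alpha\le M/2$ and $v\ge0$ we have $\min(v,\alpha)\ge\alpha(2v/M-v^2/M^2)$. Averaging over the eigenvalues of $V$ gives
$$\limsup\frac{\operatorname{tr}(V-\alpha I)_+}{N}+\delta\alpha\le e_*+\delta\alpha\Big(1-\frac{e_*^2}{\kappa^2L^2}\Big).$$
For small $\alpha$ the right side is less than $L$. If $\sigma>0$, this is because $e_*<L$. If $\sigma=0$, it is because $e_*=L$ and $\kappa<1$. We may also assume $\kappa L+\delta\alpha<L$.

Sort the eigenvalues of $(V-\alpha I)_+$ into $J$ consecutive groups of nearly equal sizes $N_i$. Raise those in group $i$ to $b_i$, defined as the group maximum plus $1/J$. Call the resulting matrix $V'$. This changes the first two normalized moments by $O(1/J)$.

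So we can fix $J$, $\alpha'>\alpha$ and $L'$, independently of $\epsilon$, such that $V\preceq\alpha I+V'$ and
$$\limsup\frac{\operatorname{tr}V'}N<L',\qquad\limsup\frac{\delta\operatorname{tr}V'^2}N<L'^2,\qquad L_1:=L'+\delta\alpha'<L.\tag{B1}$$
Let $u'\sim\mathcal N(0,V'/N)$ be independent of everything else. Put $t=q/(L_1\lambda_0)$. Then $t\asymp\epsilon^{1/4}$ and $tq\asymp\epsilon$.

**Step 1: isolating one row.** Rotate the sample space so that $g$ lies along the first axis. Then
$$\ell_\lambda(w)^2=\psi(w)^2+(\lambda|g|-\langle\bar w,\xi\rangle)^2,\qquad|g|\to1,\tag{B2}$$
where $\xi\sim\mathcal N(0,I/n)$ is independent of the random function $\psi\ge0$. By hypothesis, the conditions
$$\psi(w)\le f_1,\qquad\langle\bar w,\xi\rangle=a,\qquad\langle\bar w,u\rangle=q$$
are attainable for some $f_1\le f$ and some $a\ge\lambda(q)-f_2$, where $f_2=(f^2-f_1^2)^{1/2}$. By the symmetry of $\xi$, we may assume $0\le a\le C$.

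**Step 2: making $u$ Gaussian.** Hargé's inequality [20] says the following. If $Y$ has a log-concave density with respect to $\mathcal N(0,\Sigma)$, then $\mathbb EF(Y-\mathbb EY)\le\int F\,d\mathcal N(0,\Sigma)$ for every convex $F$.

A block of $\sqrt n(\xi+tu)$ equals $Z+t'U_j$, where $t'=t\sqrt{n/N}$ and $U_j=\sqrt Nu_j$. Its density is the standard Gaussian density times $\mathbb E\exp(t'\langle z,U_j\rangle-t'^2|U_j|^2/2)$. On the ball $|z|\le t^{-1/2}$ the exponential is $1+O(\sqrt t)$. There, the Hessian of the negative log-density is
$$I-t'^2\big(V_j+O(\sqrt t)\big)\succeq\Big(I+t'^2\big(V_j+\tfrac{\alpha'-\alpha}2I\big)\Big)^{-1}.$$
Conditioning the block on this ball and recentering it changes it by at most $Ce^{-1/(Ct)}$ in $L^2$, under a suitable coupling.

Apply Hargé's inequality one block at a time, and then increase the covariance using $V\preceq\alpha I+V'$. For every convex $C$-Lipschitz $F$ and small $\epsilon$, we obtain
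$$\mathbb EF(\xi+tu)\le\mathbb EF\big(\sqrt{1+t^2\delta\alpha'}\,\xi+tu'\big)+\epsilon^2 .$$

Use this conditionally on $\psi$, with $F(v)=\sup\{\langle\bar w,v\rangle:w\in K,\ \psi(w)\le f_1+\eta\}$. By the one-sided Efron–Stein inequality, the variance of $F$ at either random vector is at most $C$ times the expected maximal squared norm of a block. This tends to zero, so both values concentrate around their means. Consequently
$$\psi(w)\le f_1,\qquad\langle\bar w,\xi\rangle=a',\qquad\langle\bar w,u'\rangle=q'$$
is attainable for some $a',q'$ with
$$\sqrt{1+t^2\delta\alpha'}\,a'+tq'\ge a+tq-\epsilon^2.\tag{B3}$$
By symmetry we may assume $a',q'\ge0$. Since $tq\asymp\epsilon$, (B3) gives $a'+q'\ge\epsilon^2$.

**Step 3: setting aside a surplus.** Take independent copies $\xi^\circ,u^\circ$ of $\xi,u'$. A point $w$ chosen in Step 2 has $o(1)$ overlap with both copies.

Rotate the pairs $(\xi,\xi^\circ)$ and $(u',u^\circ)$ by an angle with cosine $\omega\in[0,1-\epsilon^2]$. This preserves their joint law. Rename the first components $\xi,u'$, and let $h$ be the sum of the second components. With a suitable orientation, the overlap with $h$ is $\sqrt{1-\omega^2}(a'+q')\ge\epsilon^3$. So
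$$\psi(w)\le f_1,\quad\langle\bar w,\xi\rangle=a'',\quad\langle\bar w,u'\rangle=q'',\quad\langle\bar w,h\rangle\ge\epsilon^3$$
is attainable, where $(a'',q'')=\omega(a',q')$.

We claim that $\omega$ can be chosen so that
$$\lambda'^2:=\lambda_0^2-q''^2/L'\ge0,\qquad|\lambda'-a''|\le f_2.\tag{B4}$$
The function $\Delta(\omega)=\sqrt{(\lambda_0^2-q''^2/L')_+}-a''$ is continuous and positive at $0$. If it vanishes somewhere, take its first zero.

Otherwise take $\omega=1-\epsilon^2$. Then $\lambda'^2>0$ and $a''<\lambda_0$, so
$$\sqrt{1+t^2\delta\alpha'}\,a''\le a''+\frac{t^2\delta\alpha'\lambda_0}2,\qquad tq''\le\frac{q''^2}{2L'\lambda_0}+\frac{t^2L'\lambda_0}2 .$$
Adding these and using (B3) gives
$$a''+\frac{q''^2}{2L'\lambda_0}\ge a+tq-\frac{t^2L_1\lambda_0}2-C\epsilon^2=a+\frac{q^2}{2L_1\lambda_0}-C\epsilon^2 .$$
Since $a\ge\lambda(q)-f_2$, (A1) yields
$$0<\Delta\le\lambda_0-\frac{q''^2}{2L'\lambda_0}-a''\le f_2-\frac{q^2}{2\lambda_0}\Big(\frac1{L_1}-\frac1L\Big)+C\epsilon^{5/4}\le f_2 .$$
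The last inequality uses $L_1<L$ and $q^2/\lambda_0\asymp\epsilon$. This proves (B4). By (B2), the following is attainable:
$$\ell_{\lambda'}(w)\le f,\qquad\langle\bar w,u'\rangle=q'',\qquad\langle\bar w,h\rangle\ge\epsilon^3.\tag{B5}$$

**Step 4: hiding $u'$ in the matrix.** Rescale the component of $u'$ in group $i$ to have squared norm $N_ib_i/N$. This changes $u'$ by $o(1)$ and makes it uniform on a product of spheres, with $1/J\le|u'|^2<L'$.

Let $Q=(I-u'u'^\top/L')^{1/2}$. When $\langle\bar w,u'\rangle=q''$, the vectors $(\bar w,\lambda')$ and $(Q\bar w,\lambda_0)$ differ by a rotation of the plane spanned by $u'$ and the last axis. This rotation does not depend on $w$. By the rotation invariance of $[\Gamma,g]$, (B5) shows that
$$\phi(w)^2+|\Gamma Q\bar w+\lambda_0g|^2\le f^2,\qquad\langle\bar w,h\rangle\ge\epsilon^3$$
is attainable.

It remains to replace $\Gamma Q$ by $\Gamma$. By Cauchy–Schwarz, it suffices to show that the likelihood ratio of their laws has bounded second moment. A Gaussian integral, as in [21], bounds this moment by
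$$\mathbb E\big(1-\langle u',u^\circ\rangle^2/L'^2\big)^{-n/2},$$
where $u^\circ$ is an independent copy of the rescaled $u'$.

Write $\langle u',u^\circ\rangle=\sum_i(N_i/N)b_i\varrho_i$. The cosines $\varrho_i$ are independent, with densities proportional to $(1-\varrho^2)^{(N_i-3)/2}$. For each integer $j\ge1$, Jensen's inequality and Cauchy–Schwarz give
$$\langle u',u^\circ\rangle^{2j}\le\Big(\frac{\operatorname{tr}V'}N\Big)^{2j-2}\,\frac{\operatorname{tr}V'^2}N\,\sum_i\frac{N_i}N\varrho_i^{2j}.$$
By (B1), there is $\kappa'<1$ such that, for large $N$ and all $j$,
$$n\big(\langle u',u^\circ\rangle/L'\big)^{2j}\le\kappa'\sum_iN_i\varrho_i^{2j}.$$
Sum these inequalities with weights $1/(2j)$. The second moment is then at most $\prod_i\mathbb E(1-\varrho_i^2)^{-\kappa'N_i/2}$, which converges to $(1-\kappa')^{-J/2}$. ∎

## C Proof of Theorem 3.4, part 1

Fix $f\ge0$ and $\eta,p>0$. For $K\subseteq\mathbb B$, define two events.

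- $\mathcal A(K)$: the closure of $K$ contains a point of $\mathcal W$ with $\ell\le f$.
- $\mathcal B(K)$: the set $K$ contains at least $e^{cN}$ points, pairwise more than $c$ apart, with $|\langle w,u\rangle|<\eta$ and $\ell<f+\eta$.

Restrict to $\mathcal K$-events of probability tending to one on which the limits in Lemma A.1 hold conditionally and uniformly. We claim that, for large $N$ and every $K$,
$$\mathbb P(\mathcal A(K)\mid\mathcal K)\ge p\quad\Longrightarrow\quad\mathbb P(\mathcal B(K)\mid\mathcal K)\ge1-p.\tag{C1}$$

Suppose not, and fix a sequence of violating sets and realizations of $\mathcal K$. Then the conditions $\ell\le f$, $\langle w,u\rangle=q$ are attainable for some $q\in[q_0/2,q_0]$. Lemma A.1 gives the hypothesis of Proposition B.1, so its conclusion holds. The variable
$$\inf_{w\in K}\max\{\ell_{\lambda_0}(w)-f,\ \epsilon^3-\langle\bar w,h\rangle\}$$
is an $O(N^{-1/2})$-Lipschitz function of standard Gaussians. By Gaussian concentration it is at most $o(1)$.

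Let $S$ be a maximal $c_1$-separated subset of $\{w\in K:\ell_{\lambda_0}(w)\le f+\eta/2\}$, chosen as a function of $[\Gamma,g]$. Take $c_1$ to be a small multiple of $\epsilon^3$. Since $|h|\le C$ w.h.p. and $w\mapsto\bar w$ is a contraction, w.h.p.
$$\max_{w\in S}\langle\bar w,h\rangle\ge\epsilon^3/2 .$$
Given $S$, this event has probability at most $|S|e^{-\epsilon^6N/C}$. Hence $|S|\ge2e^{cN}$ w.h.p., for some $c\in(0,c_1)$ depending only on $\epsilon$, $B$ and the model.

This last statement concerns only the law of $[\Gamma,g]$. It therefore applies to the matrix that Lemma A.1 provides for $q=0$. That matrix is independent of $u$, so each point of $S$ satisfies $\mathbb E_u\langle\bar w,u\rangle^2\le C/N$. By Markov's inequality, w.h.p. at least half of $S$ has $|\langle\bar w,u\rangle|\le N^{-1/4}$. By Lemma A.1 these points witness $\mathcal B(K)$. This contradiction proves (C1).

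We now pass to all levels $r$ at once. Both $\mathcal A(K_r)$ and $\mathcal B(K_r)$ increase with $r$. Let $I$ be the set of $r$ with $\mathbb P(\mathcal A(K_r)\mid\mathcal K)<p$. By monotone convergence,
$$\mathbb P\Big(\bigcup_{r\in I}\mathcal A(K_r)\,\Big|\,\mathcal K\Big)\le p,\qquad\mathbb P\Big(\bigcap_{r\notin I}\mathcal B(K_r)\,\Big|\,\mathcal K\Big)\ge1-p.\tag{C2}$$
As $p$ is arbitrary, w.h.p. $\mathcal A(K_r)$ implies $\mathcal B(K_r)$ for every $r$.

Finally, $\ell\le C$ on $\mathbb B$ w.h.p. Apply the result to a finite grid of values $f$ with spacing $\eta$. This proves part 1 with $2\eta$ in place of $\eta$. ∎

## D A covering lemma

The next lemma turns many points into one better point. Its use of nearly orthogonal families around a common center is in the spirit of [25].

**Lemma D.1.** *For all $b,c,\tau>0$ there is $\nu_0>0$ with the following property. Let $S$ be a $c$-separated set of at least $e^{cN}$ vectors of norm at most $b$. Let $k\to\infty$ with $k\le\nu_0N$, and let $\zeta_w\in\mathbb R^k$, $w\in S$, have norm at most $b$. If $H$ has $k$ rows and independent $\mathcal N(0,1/k)$ entries, then w.h.p.*
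$$\min_{w\in S}|Hw-\zeta_w|\le\tau .$$

*Proof.* We will choose a large $D=D(b,c,\tau)$ and then a small $\alpha\le c/8$. Put $\Lambda=\lceil e^{Dk}\rceil$.

Start with the center $o=0$. Suppose that some cap $\{w:\langle w-o,v\rangle>\alpha\}$, with $|v|=1$, contains at least a fraction $1/(4\Lambda)$ of the current set. Then restrict the set to this cap and move the center to $o+\alpha v$. The maximal squared distance to the center falls by at least $\alpha^2$, so the process stops within $b^2/\alpha^2$ steps. With $\nu_0=c\alpha^2/(2Db^2)$, exponentially many points remain.

Let $v_0$ be a unit vector parallel to $o$, arbitrary if $o=0$. Choose $w_1,\dots,w_\Lambda$ greedily, writing $d_i$ for the projection of $w_i$ onto $v_0^\perp$, so that
$$|w_i-o|\ge c/2,\qquad|\langle w_i-o,v_0\rangle|\le\alpha,\qquad|\langle w_i-o,d_j\rangle|\le\alpha|d_j|\quad(j<i).$$
This is possible because the first condition excludes at most one point, and the others exclude less than half of the set. It follows that $c/4\le|d_i|\le b$, and that the pairwise cosines of the $d_i$ are at most $4\alpha/c$ in absolute value.

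Condition on $Hv_0$, which has norm at most $2$ w.h.p. Then $Hw_i-\zeta_{w_i}=Hd_i-\zeta_i'$, with fixed targets satisfying $|\zeta_i'|\le3b$. Let $\mathcal E_i$ be the event $|Hd_i-\zeta_i'|\le\tau/2$. The one-point and two-point Gaussian densities on bounded sets give
$$\mathbb P(\mathcal E_i)\ge e^{-Dk},\qquad\mathbb P(\mathcal E_i\cap\mathcal E_j)\le e^{D\alpha k}\,\mathbb P(\mathcal E_i)\mathbb P(\mathcal E_j)\quad(i\ne j),$$
with $D$ independent of $\alpha$. By the second moment method, some $\mathcal E_i$ occurs with probability at least $\frac12e^{-D\alpha k}$.

The variable $\min_i|Hd_i-\zeta_i'|$ is a $b/\sqrt k$-Lipschitz function of standard Gaussians. By Gaussian concentration it is at most $\tau/2+b\sqrt{2D\alpha}+o(1)$. Choose $\alpha$ so that $b\sqrt{2D\alpha}<\tau/2$. ∎

## E Proof of Theorem 3.4, part 2

Fix $f\ge\tau$ and $p>0$. Condition on $(x,X',u)$, with $\|X'\|\le C$, and suppose that $\mathcal B(K)$ has conditional probability at least $p$.

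Choose a uniformly random subspace of $\mathbb R^n$ of dimension $k=\lfloor\nu n\rfloor$, with projection $\Pi$. Resample $\Pi X''$ independently. This does not change the conditional law of $X''$.

Suppose that $\mathcal B(K)$ holds before resampling. A random projection of rank $k$ multiplies the squared norm of a fixed vector by $\nu+o(1)$. So w.h.p. at least half of the points witnessing $\mathcal B(K)$ satisfy
$$|(I-\Pi)\tilde X(w-\tilde x)|^2\le(1-\nu)(f+\eta)^2+o(1),\qquad|\Pi X'(w-\tilde x)|\le C\sqrt\nu .$$
The first quantity is unchanged by resampling. Inside the subspace, the new residual is
$$\sqrt{\epsilon k/n}\,\big(H(w-\tilde x)-\zeta_w\big),\qquad|\zeta_w|\le C/\sqrt\epsilon,$$
where $H$ is a fresh matrix as in Lemma D.1.

Choose $\nu$ by that lemma, applied with $c/2$ in place of $c$. This choice does not depend on $\eta$ or $K$. W.h.p. one of the points has squared damage at most
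$$(1-\nu)(f+\eta)^2+\epsilon\nu\tau^2+o(1)\le(1-\nu/2)(f+\eta)^2+o(1).$$
Thus, with conditional probability at least $p-o(1)$,
$$\inf\{\ell(w):w\in K,\ |\langle w,u\rangle|<\eta\}\le f+\eta-\nu\tau/4+o(1).$$
This infimum is an $O(N^{-1/2})$-Lipschitz function of $\sqrt nX''$. By Gaussian concentration, it is less than $f+2\eta-\nu\tau/4$ with conditional probability at least $1-p$, for large $N$.

The monotonicity argument (C2) now applies again. W.h.p., for every $r$, the event $\mathcal B(K_r)$ implies this bound for $K_r$.

Finally, let $w\in K_r\cap\mathcal W$. Round $\max\{\ell(w),\tau\}$ up to a value $f$ in the grid of spacing $\eta$. By Appendix C, $\mathcal B(K_r)$ holds for this $f$. So there is $w'\in K_r$ with $|\langle w',u\rangle|<\eta$ and
$$\ell(w')\le\max\{\ell(w),\tau\}+3\eta-\nu\tau/4 .$$
It suffices to treat $\eta\le\nu\tau/24$, which gives part 2 with $c_\tau=\nu\tau/8$. ∎
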